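# The Price of Approaching 1 − c: Optimizing Coverage Functions from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a coverage function with known curvature $c\in(0,1)$ can be maximized under a cardinality constraint $k$, given its values on uniformly random feasible subsets of $n$ elements. For monotone submodular functions, Balkanski, Rubinstein and Singer proved that the best ratio with polynomially many samples is $(1-c)/(1+c-c^2)$. How far can this be improved for coverage functions?

We show that every ratio below $1-c$ is achievable with polynomially many samples, for all $k$, and that in the worst case over $k$ no fixed polynomial achieves $1-c-o(1)$. For growing budgets $k=n^{o(1)}$ we determine the exact trade-off. With $n^a$ samples, where $a>1$ is not an integer, the optimal ratio tends to a constant $\rho_{\lfloor a\rfloor}(c)$ given by an extremal problem for polynomials. Each of these constants exceeds $(1-c)/(1+c-c^2)$. In the worst case over growing budgets $k=o(n)$, the number of samples necessary and sufficient for the ratio $(1-c)(1-\epsilon)$ is
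$$n^{(\tau/2+o(1))/\epsilon}\quad\text{as }\epsilon\to0,\qquad\text{where }(1-c)\tau=c\,(e^{-\tau}-c).$$
The lower bounds are information theoretic, and the universe being covered may have any size.

## 1 Introduction

Many objectives that are estimated from data measure the total weight of what a chosen set reaches. Two standard examples are the following.

- **Retrieval:** each document satisfies some users, and a list of documents is worth the fraction of users that it satisfies.
- **Influence:** in the independent cascade and linear threshold models, a seed set is worth the expected number of nodes reachable from it in a random graph [7].

These are *coverage functions*. They can be learned accurately from samples [1], and greedy maximizes them within $1-1/e$ given value queries [11]. Yet no constant approximation is possible from polynomially many samples [3].

**Bounded curvature.** Balkanski, Rubinstein and Singer [2] showed that curvature removes this obstacle. If every element always contributes at least a $1-c$ fraction of its singleton value, then uniform feasible samples give a $(1-c)/(1+c-c^2)-o(1)$ approximation. For monotone submodular functions, no polynomial number of samples does better. To our knowledge this is also the best guarantee known for coverage functions in their model, although their lower bound is not stated for that class.

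*What is the limit for coverage functions with curvature $c$, and how many samples does it take to approach it?*

The limit is $1-c$, and the degree of the polynomial sample size decides how close one gets. Section 2 defines constants $\rho_d=\rho_d(c)$, and we prove the following for every fixed integer $d\ge1$.

- **Algorithms.** If $k\to\infty$ and $k=o(n)$, then $n^d\min\{k^d,\sqrt n+n/k\}\log^3n$ samples give the ratio $\rho_d-o(1)$ (Theorem 1). For every $k$, a polynomial-time algorithm with $n^{3d+2}$ samples gives $(1-c)\,d/(d+c)-o(1)$ (Theorem 2).
- **Hardness.** If $k\to\infty$, then $o((n/k^2)^{d+1})$ uniform samples give at most $\rho_d+o(1)$. With that many samples, no distribution over feasible sets gives more than $1-c+o(1)$ (Theorem 3).
- **Rate.** The constants satisfy $(1-c)/(1+c-c^2)<\rho_1\le\rho_2\le\dots<1-c$. As $d\to\infty$, they equal $(1-c)(1-(\tau+o(1))/(2d))$ (Theorem 4).

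For example, at $c=1/2$ the limit moves from $0.4$ to $0.5$. Getting within a factor $1-\epsilon$ of it, over all growing sublinear budgets, takes a sample exponent of about $0.133/\epsilon$ for small $\epsilon$.

**Overview of the techniques.** For a small budget, roughly $n^d$ samples contain sets of sizes $k,k-1,\dots,k-d$, but no smaller sets. They reveal the expected marginal contribution of each element at $d$ consecutive sizes. For a coverage function, these numbers can be extrapolated towards the singleton value of the element. The extrapolation recovers the items that a random feasible set covers fewer than about $2d$ times. If the remaining items have much weight, then curvature makes random elements valuable. The algorithm therefore spends a small part of its budget on random elements.

Choosing the extrapolation and the size of the random part is a convex program. For the lower bound, we turn dual solutions of this program into coverage functions that agree *exactly* on all the samples. The main difficulty is to hide the interactions between elements with almost no change to their singleton values, since curvature ties those values to the ratio.

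### 1.1 Related work

**Optimization from samples.** The closest work is [2]. From it we take the division into good, bad and poor elements, and the idea of charging lost marginal value to a random set. The hardness of coverage without a curvature bound is from [3]. The functions $u_p$ of Section 4, the idea of combining them to agree on small sets, and masking by shared items all come from that paper. Chen, Sun, Zhang and Zhang [4] obtain constant ratios when each sample also lists the covered items. Their algorithm for the uniform distribution uses a small random set to collect frequently covered items, as ours does. Our samples contain only values.

**Curvature.** With value queries, the optimal ratio for submodular functions is $1-c/e$ [14]. Pedramfar and Aggarwal [12] show that it is $1/(1+c)$, in the worst case over matroids, when only bases can be queried. Both models allow adaptive queries. Splitting off a modular part, as in (1) below, is standard [6].

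**Polynomial approximation.** Duality between polynomial approximation and moment matching underlies approximate inclusion–exclusion [8] and optimal support-size estimation [16]. The threshold $2d$ is the Mhaskar–Rakhmanov–Saff number of the weight $e^{-\lambda}$ [9, 10]. We include a short proof of the case that we need. For learning coverage functions under the uniform distribution on all subsets, see [5].

## 2 Coverage functions and samples

Let $N$ be a ground set of $n$ elements. An *item* is identified with the nonempty set $A\subseteq N$ of elements that cover it. Write $\mathbf 1_A(S)=1$ if $A\cap S\neq\emptyset$, and $\mathbf 1_A(S)=0$ otherwise. A coverage function is a nonnegative combination of the functions $\mathbf 1_A$. The class $\mathcal C_c$ consists of the coverage functions with
$$f_S(e):=f(S\cup e)-f(S)\ge(1-c)f(e)\qquad\text{for all }e\notin S.$$

A set is *feasible* if it has at most $k$ elements, and $\mathrm{OPT}$ is the largest value of a feasible set. An algorithm knows $n,k,c$ and receives $m\ge1$ independent pairs $(X,f(X))$. Unless stated otherwise, $X$ is uniform over the feasible sets. The algorithm has *ratio* $\alpha$ if it outputs a feasible $T$ with $\mathbf E f(T)\ge\alpha\,\mathrm{OPT}$ for every $f\in\mathcal C_c$. Outside Section 5, $c$ and $d$ are fixed and $n\to\infty$. "With high probability" means with probability $1-o(1)$.

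The weight of the item $\{e\}$ is $f_{N\setminus e}(e)$. So a coverage function lies in $\mathcal C_c$ exactly when this weight is at least $(1-c)f(e)$ for each $e$. Subtracting these amounts and dividing all weights by $c$ gives $w_A\ge0$ such that
$$f(S)=\sum_A w_A\big[(1-c)|A\cap S|+c\,\mathbf 1_A(S)\big],\qquad f(e)=\sum_{A\ni e}w_A. \tag{1}$$
In particular,
$$\sum_{e\in S}f(e)\le \frac{\mathrm{OPT}}{1-c}\quad\text{for every feasible }S. \tag{2}$$
The *rate* of an item is $\lambda_A=k(|A|-1)/n$.

**The constants $\rho_d$.** Define the increasing concave function
$$D(x)=(1-c)x+c(1-e^{-x}).$$
Let $\Psi_d$ be the linear space of functions
$$\psi(\lambda)=(1-c)Q(0)+c\,e^{-\lambda}Q(\lambda),$$
where $Q$ is a real polynomial of degree less than $d$. Then $\rho_d$ is the largest $\rho$ for which some $\theta\in[0,1]$ and $\psi\in\Psi_d$ satisfy, for all $\lambda\ge0$,
$$\psi(\lambda)\le(1-\theta)(1-c), \tag{C1}$$
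$$\psi(\lambda)+D(\theta\lambda)\ge\rho, \tag{C2}$$
$$\psi(\lambda)\ge(1-c)\rho. \tag{C3}$$

The value $\rho=0$ is feasible. The numbers $\psi(0),\dots,\psi(d-1)$ determine $Q$ linearly. Hence, for $\rho\ge0$, constraints (C1) and (C3) at these $d$ points confine $(\rho,\theta,\psi)$ to a compact set, and the maximum exists.

## 3 An optimal algorithm

We first describe the scores that can be computed from marginal contributions. Let $v_e(s)$ be the expectation of $f_X(e)$ for a uniform $s$-subset $X$ of $N\setminus e$. By (1),
$$v_e(s)=\sum_{A\ni e}w_A\big[1-c+c\,q_s(|A|-1)\big],\qquad q_s(t)=\binom{n-1-t}{s}\Big/\binom{n-1}{s}.$$
Let $\Delta$ denote the forward difference operator.

**Lemma 1.** *Let $d\le h\le n/2$ be an integer, let $Y$ be a polynomial of degree less than $d$, and define*
$$\sigma_Y(e)=\sum_{A\ni e}w_A\big[(1-c)Y(0)+c\,q_{h-d}(|A|-1)\,Y(|A|-1)\big].$$
*Then $\sigma_Y(e)=\sum_{j<d}a_jv_e(h-d+j)$, where the $a_j$ do not depend on $f$ or $e$, and*
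$$\sum_j|a_j|\le\sum_{i<d}(2n)^i|\Delta^iY(0)|.$$

*Proof.* Put $n'=n-1-h+d$ and $\pi_j(t)=\binom{n'-t}{j}/\binom{n'}{j}$. This is a polynomial of degree $j$ with $\pi_j(0)=1$, and
$$q_{h-d+j}(t)=q_{h-d}(t)\,\pi_j(t). \tag{3}$$
Apply inclusion–exclusion to the event that $i$ draws without replacement from $n'$ objects all land in a given $t$-set. This gives the polynomial identity
$$\binom ti=\binom{n'}i\sum_{j\le i}(-1)^j\binom ij\pi_j(t).$$
Substituting it into $Y(t)=\sum_i\Delta^iY(0)\binom ti$ yields $Y=\sum_ja_j\pi_j$, with the stated bound on the coefficients. The lemma follows from (3) and $\sum_ja_j=Y(0)$. $\square$

**The algorithm.** Fix $\theta$ and $\psi$ attaining $\rho_d$, and let $Q$ be the polynomial of $\psi$. Take the coefficients $a_j$ of Lemma 1 for $h=k$ and $Y(t)=Q(kt/n)$.

---

**Algorithm 1** A $\rho_d-o(1)$ approximation for $\mathcal C_c$

1. Compute estimates $\hat v_e(s)$ for $e\in N$ and $k-d\le s<k$, as in Lemma 2.
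2. Set $\hat\sigma(e)\leftarrow\sum_{j<d}a_j\hat v_e(k-d+j)$.
3. Let $S$ consist of the $k$ elements with the largest $\hat\sigma$.
4. Draw a uniform subset $R\subseteq N$ of size $\lceil\theta k\rceil$.
5. Independently draw a uniform subset $S'\subseteq S$ of size $k-\lceil\theta k\rceil$.
6. **Return** $S'\cup R$.

---

**The analysis.** The next lemma is proved in the appendix.

**Lemma 2.** *Suppose that*
$$k\to\infty,\qquad k=o(n),\qquad m\ge n^d\min\{k^d,\ \sqrt n+n/k\}\log^3n. \tag{4}$$
*With high probability, all $v_e(s)$ with $k-d\le s<k$ can be estimated within $o(\mathrm{OPT}/k^d)$.*

When $m\ge(nk)^d\log^3n$, the estimates are differences of sample averages and take polynomial time. For the rest of the range we claim only the sample bound.

Define the ideal score $\sigma(e)=\sum_{A\ni e}w_A\psi(\lambda_A)$.

**Lemma 3.** *Under (4), with high probability, $\sum_{e\in T}|\hat\sigma(e)-\sigma(e)|=o(\mathrm{OPT})$ uniformly over feasible $T$.*

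*Proof.* We have $\Delta^iY(0)=O((k/n)^i)$, so $\sum_j|a_j|=O(k^{d-1})$. By Lemma 2, $|\hat\sigma(e)-\sigma_Y(e)|=o(\mathrm{OPT}/k)$ for all $e$.

Next write $\lambda=kt/n$. For $\lambda$ in any bounded interval, uniformly,
$$q_{k-d}(t)=\prod_{i<k-d}\Big(1-\frac{t}{n-1-i}\Big)=e^{-\lambda}+o(1).$$
Also $q_{k-d}(t)\le e^{-\lambda/2}$ for all $t$ once $k\ge2d$. Hence $(q_{k-d}(t)-e^{-\lambda})Q(\lambda)\to0$ uniformly in $t$. It follows that $|\sigma_Y(e)-\sigma(e)|\le o(1)f(e)$, and (2) completes the proof. $\square$

**Theorem 1.** *Under (4), Algorithm 1 has ratio $\rho_d-o(1)$ on $\mathcal C_c$.*

*Proof.* Condition on samples for which Lemma 3 holds, and let $S^\star$ be an optimal set of size $k$. By curvature,
$$f(S'\cup R)\ge f(R)+(1-c)\sum_{e\in S'\setminus R}f(e).$$
Each element of $S$ lies in $S'\setminus R$ with probability $1-\theta-o(1)$. Constraint (C1) gives $(1-\theta)(1-c)f(e)\ge\sigma(e)$. Using (2), and then Lemma 3 with the choice of $S$, we obtain
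$$\mathbf Ef(S'\cup R)\ge\mathbf Ef(R)+\sum_{e\in S}\sigma(e)-o(\mathrm{OPT})\ge\mathbf Ef(R)+\sum_{e\in S^\star}\sigma(e)-o(\mathrm{OPT}).$$

For every item, $\mathbf E|A\cap R|\ge\theta\lambda_A$ and $\mathbf E\mathbf 1_A(R)\ge1-e^{-\theta\lambda_A}$. With $j_A=|A\cap S^\star|$, equation (1) therefore gives
$$\mathbf Ef(R)+\sum_{e\in S^\star}\sigma(e)\ge\sum_Aw_A\big[D(\theta\lambda_A)+j_A\psi(\lambda_A)\big].$$
The bracket is nonnegative if $j_A=0$. If $j_A\ge1$, apply (C2) to one copy of $\psi$ and (C3) to the others. The bracket is then at least $\rho_d((1-c)j_A+c)$. By (1), the sum is at least $\rho_df(S^\star)$. $\square$

A simpler score approaches $1-c$ with no assumption on the budget.

**Theorem 2.** *For every $1\le k\le n$, a polynomial-time algorithm with $n^{3d+2}$ samples has ratio $(1-c)\,d/(d+c)-o(1)$ on $\mathcal C_c$.*

*Proof.* If $k<d$, the samples contain every feasible set with high probability. Otherwise let $h=\min\{k,\lfloor n/2\rfloor\}$, which is at least $d$ for large $n$.

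Let $y(t)$ be the probability that a uniform $(h-1)$-subset of $n-1$ objects contains fewer than $d$ members of a given $t$-set. The probability of exactly $j<d$ members is a constant multiple of $\binom tjq_{h-1-j}(t)$. By (3), $y=q_{h-d}Y$ for a polynomial $Y$ of degree less than $d$, with $Y(0)=1$. For $t<d$ we have $y(t)=1$ and $q_{h-d}(t)\ge2^{-t}$. So the coefficients in Lemma 1 satisfy $\sum_j|a_j|=O(n^{d-1})$.

To estimate $\sigma_Y$, use
$$v_e(s)=\mathbf E\big[f(X)\bigm| |X|=s+1,\ e\in X\big]-\mathbf E\big[f(X)\bigm| |X|=s,\ e\notin X\big]. \tag{5}$$
The size $h$ is a most likely sample size, and decreasing the size by one divides its probability by at most $n$. So for $h-d\le s<h$, each conditioning event has probability $\Omega(n^{-d-1})$. By the Chernoff and Hoeffding bounds, sample averages give all these $v_e(s)$ within $o(\mathrm{OPT}/n^d)$ with high probability. This gives all $\sigma_Y(e)$ within $o(\mathrm{OPT}/n)$.

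Let $S$ consist of the $k$ elements with the largest estimates. Let $r$ be the expected value of a uniform $k$-set, so that $r\ge(1-c)\sum_Aw_A\lambda_A$ by (1). We have $0\le y\le1$, and Markov's inequality gives $y(|A|-1)\ge1-\lambda_A/d$. Therefore
$$\sigma_Y(e)\le f(e),\qquad\sum_{e\in S^\star}\sigma_Y(e)\ge\mathrm{OPT}-\frac cd\sum_Aw_A\lambda_A.$$
By curvature, $f(S)\ge(1-c)\mathrm{OPT}-(c/d)r-o(\mathrm{OPT})$. Return $S$ with probability $d/(d+c)$, and a uniform $k$-set otherwise. The terms in $r$ cancel. $\square$

## 4 Hardness

We now show that Algorithm 1 is optimal for small budgets, even against algorithms with unlimited running time.

**Technical overview.** The instance has a constant number of groups of $k$ elements. One group is *good*, the others are *bad*, and all remaining elements are *poor*. The algorithm may know everything except which group is good. Multipliers for (C1) prescribe the rates of the items covered by bad groups, and multipliers for (C2) and (C3) do so for the good group. Lemma 4 ensures that the two kinds of group interact identically with the poor elements of a sample. Lemma 5 handles the interactions inside a group. Lemmas 6 to 8 then verify curvature, indistinguishability and the gap.

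**Theorem 3.** *Suppose that $k\to\infty$ and $1\le m=o((n/k^2)^{d+1})$.*

1. *With $m$ uniform feasible samples, every algorithm has ratio at most $\rho_d+o(1)$ on $\mathcal C_c$.*
2. *With $m$ samples from any distribution over feasible sets that does not depend on $f$, every algorithm has ratio at most $1-c+o(1)$ on $\mathcal C_c$.*

The hypothesis implies $k^2=o(n)$. We write $|\mu|$ for the total mass of a measure $\mu$.

**Lemma 4.** *Fix $\rho>\rho_d$. There are a finite set $F\subset[0,\infty)$ and a constant $Z$ such that, for all large $k$, some nonnegative measures $\mu_1,\mu_2,\mu_3$ on $F$ have combined mass at most $Z$ and satisfy*
$$|\mu_2|+(1-c)|\mu_3|=1+o(1), \tag{6}$$
$$\max_{\theta\in[0,1]}\Big\{(1-\theta)(1-c)|\mu_1|+\int D(\theta\lambda)\,d\mu_2\Big\}\le\rho+o(1), \tag{7}$$
$$\int\big[1-c+c(1-\lambda/k)^s\big]\,d(\mu_1-\mu_2-\mu_3)=0\quad\text{for }s=k-d,\dots,k-1. \tag{8}$$

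*Proof.* No pair $(\theta,\psi)$ satisfies (C1)–(C3) for this $\rho$. By the compactness noted in Section 2, a finite subfamily of these closed constraints is already infeasible. Let $G(\theta,\psi)$ be its vector of slacks. Each coordinate of $G$ is concave on $[0,1]\times\Psi_d$. So the vectors dominated by some $G(\theta,\psi)$ form a convex set that is disjoint from the nonnegative orthant. Separation gives nonnegative multipliers, not all zero, whose inner product with $G$ is at most zero everywhere.

Collect the multipliers of (C1), (C2) and (C3) into measures $\mu_1,\mu_2,\mu_3$, and put $\nu=\mu_1-\mu_2-\mu_3$. For all $\theta$ and $\psi$,
$$(1-\theta)(1-c)|\mu_1|+\int D(\theta\lambda)\,d\mu_2-\int\psi\,d\nu\le\rho\big(|\mu_2|+(1-c)|\mu_3|\big).$$
Since $\Psi_d$ is a linear space, $\int\psi\,d\nu=0$ for every $\psi\in\Psi_d$. The choice $Q=1$ gives a strictly positive $\psi$, so $\mu_2=\mu_3=0$ would force $\mu_1=0$. We can therefore normalize so that (6) and (7) hold with no error terms.

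It remains to obtain (8). In all three measures, multiply the mass at $\lambda$ by $e^{-\lambda}(1-\lambda/k)^{-(k-d)}=1+o(1)$. Call the new signed measure $\nu'$, and let $\zeta=\int d\nu'-\int d\nu=o(1)$. For every $Q$ of degree less than $d$,
$$\int\big[(1-c)Q(0)+c(1-\lambda/k)^{k-d}Q(\lambda)\big]\,d\nu'=(1-c)\zeta\,Q(0).$$
Add mass $(1-c)|\zeta|$ at $\lambda=0$, to $\mu_2$ if $\zeta>0$ and to $\mu_1$ otherwise. The integral now vanishes for every such $Q$. Taking $Q=(1-\lambda/k)^j$ for $j<d$ gives (8). All masses changed by $o(1)$, so (6) and (7) hold. $\square$

For $p\in(0,1)$, let $u_p(j)=(1-(1-p)^j)/p$. Note that $u_p(1)=1$ and $0\le u_p(j)\le1/p$ for $j\ge0$.

**Lemma 5.** *For every $\eta>0$ there are $p_1,\dots,p_d\in(0,1)$ and $\gamma_i,\beta_i\ge0$ with $\sum_i\gamma_i\le\eta$ such that*
$$g(j)=j+\sum_i\gamma_iu_{p_i}(j)\qquad\text{and}\qquad b(j)=\sum_i\beta_iu_{p_i}(j)$$
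*agree for $j=0,\dots,d$.*

*Proof.* For $j\le d$, $u_p(j)$ is a polynomial in $p$ of degree less than $d$, with value $j$ at $p=0$. For distinct nodes, Lagrange interpolation gives
$$j=\sum_i\ell_iu_{p_i}(j),\qquad \ell_i=\prod_{i'\ne i}\frac{p_{i'}}{p_{i'}-p_i}.$$
Fix $p_2,\dots,p_d$ and let $p_1\to0$. Then $\ell_1\to1$ and every other $\ell_i\to0$. Take $p_1$ small, and let $\beta_i$ and $\gamma_i$ be the positive and negative parts of $\ell_i$. $\square$

**Constructing the functions.** Fix $\rho>\rho_d$ and then $\eta\in(0,1)$. Take the objects of Lemmas 4 and 5, and define the constants
$$J=\lceil1/\eta\rceil,\qquad \xi=\frac{(1-c)\eta Z}{c},\qquad W_g=\sum_i\frac{\gamma_i}{p_i},\qquad W_b=\sum_i\frac{\beta_i}{p_i}.$$
Thus $j\le g(j)\le j+W_g$ and $b(j)\le W_b$. Also put
$$E_r(s)=\int(1-\lambda/k)^s\,d\mu_r\quad(r=1,2,3),\qquad\omega=(J-1)W_b\,\mu_1+(k+W_g)\,\mu_2+W_b\,\mu_3.$$

Choose disjoint groups $H_1,\dots,H_J$ of size $k$, and let $P$ be the set of remaining, poor, elements. For a set $S$, write $j_i=|S\cap H_i|$ and $s=|S\cap P|$. Define
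$$\begin{aligned}
\mathrm{good}(j,s)&=\xi j+(1-c)(|\mu_2|+|\mu_3|)\,g(j)+c\,g(j)E_2(s)+c\,b(j)E_3(s),\\
\mathrm{bad}(j,s)&=\xi j+(1-c)|\mu_1|\,g(j)+c\,b(j)E_1(s),\\
\mathrm{poor}(s)&=\int\Big[(1-c)\frac{\lambda s}{k}+c\big(1-(1-\lambda/k)^s\big)\Big]\,d\omega.
\end{aligned}$$
The function with good group $H_i$ is
$$f^i(S)=\mathrm{good}(j_i,s)+\sum_{i'\ne i}\mathrm{bad}(j_{i'},s)+\mathrm{poor}(s).$$

**Lemma 6.** *For large $k$, each $f^i$ lies in $\mathcal C_c$.*

*Proof.* Fix a group $H$ and $\lambda\in F$. Put $j=|S\cap H|$ and $x=1-\lambda/k\in(0,1]$.

Consider a random item that contains each element of $H$ with probability $p$ and each poor element with probability $\lambda/k$, independently. Give each nonempty outcome a weight of $1/p$ times its probability. The resulting coverage function is
$$\frac{1-(1-p)^jx^s}{p}=u_p(j)x^s+\frac{1-x^s}{p}.$$
Next, for each $e\in H$, take a unit-weight random item consisting of $e$ and poor elements chosen in the same way. Together these items give $jx^s+k(1-x^s)$. Consequently
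$$g(j)x^s+(k+W_g)(1-x^s),\qquad b(j)x^s+W_b(1-x^s),\qquad g(j)-j$$
are coverage functions. The last one uses the case $x=1$.

By the choice of $\omega$, $f^i$ is a nonnegative combination of such functions plus a modular function. It suffices to check that the modular part gives each element at least a $1-c$ fraction of its singleton value.

For a poor element, the modular weight is $(1-c)\int(\lambda/k)\,d\omega$ and the singleton value is $\int(\lambda/k)\,d\omega$.

For an element of a group, let $z=|\mu_1|$ if the group is bad and $z=|\mu_2|+|\mu_3|$ if it is good. The modular weight is $\xi+(1-c)z$. Since $b(1)=g(1)\le1+\eta$, the singleton value is at most $\xi+(1+\eta)z$. The required inequality follows from $c\xi\ge(1-c)\eta z$. $\square$

**Lemma 7.** *With high probability, $f^1,\dots,f^J$ agree on all $m$ uniform samples.*

*Proof.* At most $\binom n{k-t}(Jk+1)^t$ feasible sets have exactly $k-t$ poor elements. Also $\binom n{k-t}/\binom nk\le(k/(n-k))^t$. So a sample has $s<k-d$ with probability at most
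$$\sum_{t>d}\Big(\frac{k(Jk+1)}{n-k}\Big)^t=O\big((k^2/n)^{d+1}\big)=o(1/m).$$

Now take a feasible set with $s\ge k-d$, and let $j$ be the size of its intersection with any group. If $j=0$, both $\mathrm{good}(j,s)$ and $\mathrm{bad}(j,s)$ vanish. Otherwise $1\le j\le d$ and $s<k$. Then $b(j)=g(j)$, so $\mathrm{bad}(j,s)-\mathrm{good}(j,s)$ is $g(j)$ times the integral in (8), which is zero. $\square$

**Lemma 8.** *Each $f^i$ has $\mathrm{OPT}\ge(1-o(1))k$. Uniformly over feasible $T$,*
$$\frac1J\sum_{i=1}^Jf^i(T)\le\big(\rho+\eta Z/c+o(1)\big)k.$$

*Proof.* We have $f^i(H_i)\ge k(|\mu_2|+(1-c)|\mu_3|)$, so the first claim follows from (6).

Suppose that $T$ has $\theta k$ poor elements. The terms $\xi j$ contribute at most $\xi k$ in total. The other terms are bounded as follows.

- The bad groups contribute at most $(1-\theta)(1-c)|\mu_1|k+O(1)$.
- The good group contributes at most $Zj_i+O(1)$. The average of this over $i$ is at most $\eta Zk+O(1)$.
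- The poor term is $k\int D(\theta\lambda)\,d\mu_2+o(k)$. This holds because $\omega-k\mu_2$ has bounded mass and $(1-\lambda/k)^{\theta k}-e^{-\theta\lambda}\to0$ uniformly over $\lambda\in F$ and $\theta\in[0,1]$.

Add these bounds, and use (7) and $\xi+\eta Z=\eta Z/c$. $\square$

*Proof of Theorem 3.* Choose $i$ uniformly. Fix the algorithm's random bits and sampled sets on which all the $f^i$ agree. The output then does not depend on $i$. By Lemma 8, its average ratio is at most $\rho+\eta Z/c+o(1)$. By Lemma 7, the other sampled sets have probability $o(1)$. Hence the same bound holds for the expected ratio on some $f^i$, which lies in $\mathcal C_c$ by Lemma 6. The constant $Z$ does not depend on $\eta$. Letting $\eta\to0$ and then $\rho\downarrow\rho_d$ proves the first part.

For the second part, let $\mu_1=\mu_2$ be the unit mass at $0$, and let $\mu_3=0$ and $Z=2$. Then (6) and (7) hold with $\rho=1-c$, so the proofs of Lemmas 6 and 8 apply. Moreover, $\mathrm{good}(j,s)=\mathrm{bad}(j,s)$ for all $j\le d$ and all $s$.

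Place the groups uniformly at random in $N$. A fixed feasible set contains more than $d$ of their elements with probability at most $(Jk^2/n)^{d+1}=o(1/m)$. By averaging, for the given distribution there is a placement under which all the $f^i$ agree on all samples with high probability. The argument of the first paragraph finishes the proof. $\square$

## 5 The rate of convergence

We now estimate the constants $\rho_d$ and translate the estimate into a sample complexity. Let $\tau>0$ be the unique solution of $D(\tau)=c(1-c)$. This is the constant in the abstract. In Theorem 4 and its proof, asymptotic notation refers to $d\to\infty$ with $c$ fixed.

**Theorem 4.** *For every $c\in(0,1)$,*
$$\frac{1-c}{1+c-c^2}<\rho_1\le\rho_2\le\dots<1-c\qquad\text{and}\qquad\rho_d=(1-c)\Big(1-\frac{\tau+o(1)}{2d}\Big).$$

The first lemma shows that the extrapolation can reach rates of almost $2d$. The second shows that it cannot go further.

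**Lemma 9.** *There are $\Lambda=(2+o(1))d$ and a function $\varphi(\lambda)=e^{-\lambda}Q(\lambda)$, with $\deg Q<d$, such that $\max\{0,1-\lambda/\Lambda\}\le\varphi(\lambda)\le1$ for all $\lambda\ge0$.*

*Proof.* Let $L$ be the Laguerre polynomial of degree $r=\lceil d/2\rceil$, with $L(0)=1$. We use the following classical facts [15, §§5.1, 6.32, 7.21].

- For the weight $e^{-x}$ on $[0,\infty)$, $L$ has norm $1$ and is orthogonal to all polynomials of lower degree.
- For $x\ge0$, $e^{-x}L(x)^2\le1$.
- The largest zero $z$ of $L$ is $(4+o(1))r$.

Let $U=L/(x-z)$, a polynomial of degree $r-1$. We have $(e^{-x}LU)'=e^{-x}(U^2+2LU'-LU)$. Integrating and using orthogonality gives $\int_0^\infty e^{-x}U^2\,dx=-L(0)U(0)=1/z$. Define
$$\varphi(\lambda)=z\int_\lambda^\infty e^{-x}U(x)^2\,dx.$$
This function decreases from $1$ to $0$. It equals $e^{-\lambda}$ times a polynomial of degree $2r-2<d$.

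Put $\delta=z^{-1/3}$ and $\Lambda=(1-\delta)z$. For $\lambda\le\delta z$, the pointwise bound on $L$ gives
$$1-\varphi(\lambda)\le\int_0^\lambda\frac{z\,dx}{(z-x)^2}=\frac\lambda{z-\lambda}\le\frac\lambda\Lambda.$$
For $\delta z\le\lambda\le\Lambda$, the norm of $L$ gives $1-\varphi(\lambda)\le z/(\delta z)^2=\delta\le\lambda/\Lambda$. For $\lambda\ge\Lambda$, nonnegativity of $\varphi$ suffices. $\square$

**Lemma 10** (see [9, 10]). *Let $\varphi(\lambda)=e^{-\lambda}Q(\lambda)$ with $\deg Q<d$, and suppose that $|\varphi|\le B$ on $[0,2d]$. Then $|\varphi(d+d\cosh u)|\le Be^{-du^3/6}$ for all $u\ge0$.*

*Proof.* The function $w^dQ\big(d+\tfrac d2(w+w^{-1})\big)e^{-d-dw}$ is entire. On $|w|=1$ its modulus is $|\varphi(d+d\,\mathrm{Re}\,w)|\le B$. The maximum principle at $w=e^{-u}$ gives $|\varphi(d+d\cosh u)|\le Be^{d(u-\sinh u)}$, and $\sinh u\ge u+u^3/6$. $\square$

*Proof of Theorem 4.* For the lower bound on $\rho_d$, let $d$ be large and take $\varphi$ and $\Lambda$ from Lemma 9. Set
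$$\theta=\tau/\Lambda,\qquad\rho=(1-\theta)(1-c),\qquad\psi=\rho\,(1-c+c\varphi)\in\Psi_d.$$
Constraints (C1) and (C3) follow from $0\le\varphi\le1$. Since $D$ is increasing and concave with $D(0)=0$,
$$\rho-\psi(\lambda)\le c(1-c)\min\{1,\lambda/\Lambda\}\le D(\theta\lambda).$$
This is (C2). Hence $\rho_d\ge(1-c)(1-\tau/\Lambda)$.

For the upper bound, take an optimal $(\theta,\psi)$ with polynomial $Q$, and write $\rho_d=(1-c)(1-\epsilon_d)$. At $\lambda=0$ the constraints give $\rho_d\le Q(0)\le(1-\theta)(1-c)$. Thus $0\le\theta\le\epsilon_d$, and $\epsilon_d\to0$ by the lower bound.

By (C1) and (C3), $0\le\psi\le1$, so $c|e^{-\lambda}Q(\lambda)|\le1$ for all $\lambda\ge0$. Lemma 10 with $u=d^{-1/4}$ gives a point $\lambda^*=(2+o(1))d$ at which $\psi(\lambda^*)\le(1-c)^2+o(1)$. By (C2),
$$D(\epsilon_d\lambda^*)\ge D(\theta\lambda^*)\ge\rho_d-\psi(\lambda^*)\ge c(1-c)-o(1).$$
So $\epsilon_d\lambda^*\ge\tau-o(1)$, which proves the asymptotic formula. Since $\Psi_d\subseteq\Psi_{d+1}$, the sequence $\rho_d$ is nondecreasing. The formula therefore also shows that every $\rho_d$ is below $1-c$.

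Finally, let $d=1$ and $\kappa=1+c-c^2$. For small $\zeta>0$, put $\theta=c(1-c)/\kappa-\zeta$, and let $Q$ be the constant
$$a=(1-\theta)(1-c)=(1-c)/\kappa+(1-c)\zeta.$$
With $y=1-e^{-\lambda}$ we have $\psi=a(1-cy)$ and $D(\theta\lambda)\ge\theta D(\lambda)\ge\theta\big(y+(1-c)y^2/2\big)$. As $ac-\theta=\kappa\zeta$,
$$\psi(\lambda)+D(\theta\lambda)\ge a-\kappa\zeta y+\frac{(1-c)\theta y^2}2\ge a-\frac{\kappa^2\zeta^2}{2(1-c)\theta}=:\rho.$$
Constraints (C1) and (C3) hold as well, since $(1-c)a\le\psi\le a$ and $\rho\le a$. For small $\zeta$ we have $\rho>(1-c)/\kappa$. $\square$

**Corollary 1.** *Fix $c\in(0,1)$.*

1. *If $k\to\infty$, $k=n^{o(1)}$, and $a>1$ is not an integer, then the optimal ratio on $\mathcal C_c$ with $\lceil n^a\rceil$ uniform samples tends to $\rho_{\lfloor a\rfloor}$.*
2. *Let $a(\epsilon)$ be the infimum of the exponents $a$ such that $\lceil n^a\rceil$ uniform samples give the ratio $(1-c)(1-\epsilon)-o(1)$ on $\mathcal C_c$ for every budget sequence with $k\to\infty$ and $k=o(n)$. Then $\epsilon\,a(\epsilon)\to\tau/2$ as $\epsilon\to0$.*

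*Proof.* The first part follows from Theorems 1 and 3 with $d=\lfloor a\rfloor$.

For the second, let $d$ be the least integer with $\rho_d\ge(1-c)(1-\epsilon)$. By Theorem 4, $\epsilon d\to\tau/2$, so we may assume $d\ge2$. Considering the cases $k\le n^{1/(d+1)}$ and $k>n^{1/(d+1)}$ shows that
$$\min\{k^d,\sqrt n+n/k\}\le2n^{d/(d+1)}.$$
So Theorem 1 gives $a(\epsilon)<d+1$. Theorem 3, applied with $d-1$ and $k=\lceil\log n\rceil$, gives $a(\epsilon)\ge d$. $\square$

# Appendix

## A Missing proof from Section 3

We use the following special case of Theorem 1 of Srebro, Sridharan and Tewari [13], for the squared loss with zero empirical error.

**Fact.** *Let $\mathcal H$ be a class of functions with values in $[0,B]$, and let*
$$\mathfrak R_M=\sup_{X_1,\dots,X_M}\mathbf E\sup_{g\in\mathcal H}\frac1M\Big|\sum_{i=1}^M\varepsilon_ig(X_i)\Big|,$$
*where the $\varepsilon_i$ are independent uniform signs. Fix $f\in\mathcal H$ and a distribution of $X$. With probability at least $1-\delta$ over $M$ independent samples, every $\hat f\in\mathcal H$ that agrees with $f$ on them satisfies*
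$$\mathbf E\big(\hat f(X)-f(X)\big)^2=O\big(\mathfrak R_M^2\log^3M+B^2\log(1/\delta)/M\big).$$

*Proof of Lemma 2.* Call the conditioning events in (5), for $e\in N$ and $k-d\le s<k$, *slices*. There are $2dn$ slices, and it suffices to estimate the mean of $f$ on each within $o(\mathrm{OPT}/k^d)$.

Since $k\to\infty$ and $k=o(n)$, a sample has size $k-i$ with probability $(1+o(1))(k/n)^i$ for fixed $i$. So every slice has probability at least $(1-o(1))(k/n)^d$. Discard any samples beyond the number required in (4), and put $M=\lfloor m(k/n)^d/4\rfloor$. Then $\log M=O(\log n)$. By a Chernoff bound, every slice receives at least $2M$ samples with high probability. The first $2M$ samples in a slice are independent and uniform on it. The estimators below commute with scaling, so we may assume $\mathrm{OPT}=1$. Let $K=\sqrt n+n/k$.

**Case $k^d\le K$.** Here $M=\Omega(k^{2d}\log^3n)$. By Hoeffding's inequality, with high probability all sample averages have error $O(\sqrt{\log n/M})=o(k^{-d})$.

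**Case $k^d>K$.** Here $M=\Omega(k^dK\log^3n)$. On each slice we use $M$ samples to fit a coverage function. We then use the fit as a control variate on the other $M$ samples.

Put $\kappa_t=\max\{1,n/(kt)\}$, so that $\kappa_t\sqrt t\le K$ for $1\le t\le n$. For a coverage function $g=\sum_Ax_A\mathbf 1_A$, define $\|g\|=\sum_Ax_A/\kappa_{|A|}$. A uniform $k$-set meets $A$ with probability at least $1-e^{-k|A|/n}\ge1/(2\kappa_{|A|})$. Hence $\|f\|\le2$.

Let $\hat f$ minimize $\|\cdot\|$ among the coverage functions that agree with the first $M$ samples of the slice. Both $f$ and $\hat f$ belong to the class $\mathcal H$ of coverage functions with $\|g\|\le2$. The members of $\mathcal H$ take values in $[0,2K]$.

To bound $\mathfrak R_M$, fix any sets $X_1,\dots,X_M$ and any $u\ge0$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-u}$ every nonempty $A$ satisfies
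$$\Big|\sum_i\varepsilon_i\mathbf 1_A(X_i)\Big|\le\sqrt{2M\big(|A|\ln n+\ln(2n)+u\big)}.$$
On this event,
$$\sup_{g\in\mathcal H}\Big|\sum_i\varepsilon_ig(X_i)\Big|\le2\max_A\kappa_{|A|}\Big|\sum_i\varepsilon_i\mathbf 1_A(X_i)\Big|\le2K\sqrt{2M(3\ln n+u)}.$$
Integrating over $u$ gives $\mathfrak R_M=O(K\sqrt{\log n/M})$. By the Fact, with probability at least $1-n^{-2}$, the mean of $(f-\hat f)^2$ on the slice is $O(K^2\log^4n/M)$.

Estimate the mean of $f$ by the exact mean of $\hat f$ on the slice plus the average of $f-\hat f$ over the other $M$ samples. By Bernstein's inequality, with probability at least $1-n^{-2}$ the error is
$$O\Big(\sqrt{\frac{K^2\log^4n}{M}\cdot\frac{\log n}{M}}+\frac{K\log n}{M}\Big)=O\Big(\frac{K\log^{5/2}n}{M}\Big)=o(k^{-d}).$$
A union bound over the $2dn$ slices completes the proof. $\square$
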